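# Tremble: Low CP-Rank Lifts the Curse of Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ agents with $q$ actions each has $q^n$ joint actions. Tesseract (Mahajan et al., 2021) addresses this growth by modelling rewards and transitions as tensors of low CP-rank. Its guarantee, however, still needs $O(q^{n/2})$ samples and depends on coherence and spectral parameters. We show that low CP-rank alone removes the exponential dependence, provided that each agent plays a random action with some fixed probability $\rho>0$, as in ε-greedy play. Our algorithm, Tremble, recovers every entry of the resulting tensor and finds a globally $\epsilon$-optimal joint action. For rank $k$ it uses $(n/\epsilon)^{O(k)}\epsilon^{-O(\ln q/\rho)}$ noisy samples and operations, up to a factor independent of $n$ and $\epsilon$. No condition is placed on the factors or their weights. The analysis rests on a new inequality that turns mean-square error into entrywise error, and it gives model-based and model-free PAC guarantees. Lower bounds show that both exponents have the right order, and that the result fails for $\rho=0$ and for the Tucker and tensor-train formats.

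## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) has to search a joint action space that grows exponentially with the team. Several kinds of equilibria can be learnt without paying for this growth (Jin et al., 2021), but an equilibrium may be far worse than the best joint policy. Finding the best one requires generalising from the few joint actions that were tried to all the others.

Mahajan et al. (2021) proposed low CP-rank as the source of this generalisation. They treat rewards, transitions and action-values as tensors with one mode per agent, so that a rank-$k$ model has only $O(knq)$ parameters. Their PAC bound of $O(q^{n/2})$ is nevertheless exponential in $n$. They also leave open what happens when the rank is insufficient, or when Tucker or tensor-train decompositions are used.

At first sight the exponential cost is unavoidable, because a reward paid at a single hidden joint action has rank one. But such a reward is nearly worthless to a large team whose members occasionally deviate. We prove that this fragility is the only obstacle. Once every agent deviates at a fixed positive rate, every problem of bounded CP-rank can be learnt at polynomial cost.

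Our contributions are:

1. An inequality that bounds the entrywise error of a smoothed low-rank tensor by its mean-square error, with a factor polynomial in $n$ (Theorem 1).
2. Tremble, which performs entrywise recovery and global optimisation in time polynomial in $n$ and $1/\epsilon$ for fixed $k,q,\rho$ (Theorem 2).
3. PAC bounds for model-based learning, and for model-free learning with low-rank critics on large state spaces (Theorems 3 and 4).
4. Lower bounds that match the exponents up to absolute constants and address both open questions above (Theorem 5).

## 2 Background

**Cooperative MARL settings.** A multi-agent MDP (MMDP) is a tuple $\mathcal M=\langle S,U,P,r,n,\gamma\rangle$. All agents see the state $s\in S$, and agent $i$ picks $u_i\in U$. The joint action $\mathbf u$ produces a next state and a shared, possibly random, reward in $[0,1]$. We write $q=|U|\ge2$ and $H=1/(1-\gamma)$. The mean reward $\hat R(s)$ and the transition probability $\hat P(s,s')$ are functions on $U^n$, which we identify with tensors of order $n$.

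**Trembling policies.** Fix $\rho\in(0,1/2]$. An agent *trembles* if, with probability $\rho$ and independently of the others, its intended action is replaced by a uniform one. For $v:U\to\mathbb R$ put
$$Tv=(1-\rho)v+\rho\,\mathbb Ev,$$
where $\mathbb Ev$ is the uniform average. On tensors, $T$ acts in every mode. Thus $Tf(\mathbf u)$ is the mean of $f$ when $\mathbf u$ is intended.

Let $\mathcal M_\rho$ be the MMDP with tensors $T\hat R(s)$ and $T\hat P(s,s')$. It has a deterministic optimal policy, which needs no communication to execute. With its trembles, this policy is optimal in $\mathcal M$ among all product policies with $\pi^i(a|s)\ge\rho/q$. One can also view $\mathcal M_\rho$ as an environment with faulty actuators. Our learners never see the executed actions, so both readings are covered.

**Tensor decomposition.** A tensor has CP-rank at most $k$ if it equals $\sum_{r=1}^k w_r\bigotimes_{i=1}^n v_{r,i}$ for real weights and vectors. Below, "rank" means CP-rank. A tensor has tensor-train rank at most $k$ if each unfolding into a prefix and a suffix of its modes has matrix rank at most $k$. We use $\|f\|_\infty=\max|f|$ and the normalised norm $\|f\|_2=(\mathbb Ef^2)^{1/2}$.

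A *query* to a tensor $h$ at $\mathbf u$ returns an independent sample in $[0,1]$ with mean $h(\mathbf u)$. Running times count real arithmetic operations, with the singular value decomposition charged at its usual cost.

## 3 Methodology

### 3.1 From average error to entrywise error

For $\eta\in(0,1)$ define
$$t=\frac{16}{\rho}\Big(3k\ln\frac{32k}{\rho}+\ln\frac1\eta\Big),\qquad \Lambda=t+2k^2,\qquad A(k,\eta)=q^{\Lambda+1}(37n\sqrt q)^k. \tag{1}$$
Up to a factor depending only on $k,q,\rho$, the number $A(k,\eta)$ equals $n^k\eta^{-16\ln q/\rho}$.

**Theorem 1 (Extrapolation inequality).** *Every $f:U^n\to\mathbb R$ of rank at most $k$ satisfies*
$$\|Tf\|_\infty\le\eta\,\|f\|_\infty+A(k,\eta)\,\|Tf\|_2 .$$

Apply this to the difference of two bounded low-rank models. If they agree to inverse-polynomial accuracy under uniform play, then they nearly agree on every trembling policy. Importance weighting cannot give this conclusion, since such a policy can have density $(q(1-\rho)+\rho)^n$ relative to uniform play.

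### 3.2 The Tremble algorithm

Let $h=Tf$. Tremble visits the agents in order and keeps a short list of action prefixes. A prefix is discarded when its behaviour on random suffixes is reproduced by a combination of retained prefixes. The coefficients of that combination have total absolute value close to one, which prevents errors from compounding.

Given $\epsilon,\delta\in(0,1)$, set
$$\beta=\frac{\epsilon}{8n},\qquad \eta=\frac{\epsilon}{32k},\qquad A=A(k,\eta),\qquad \tau=\frac{\epsilon}{16nA},$$
$$L=q\big(k+\lceil4k/\beta\rceil^k\big),\qquad \xi=\frac{\tau}{12\sqrt L},\qquad M=\big\lceil72\tau^{-4}\ln(4nL^2/\delta)\big\rceil .$$

We use one external result (Awerbuch & Kleinberg, 2008). Given finitely many vectors spanning a space of dimension $k'$, one can find in polynomial time $k'$ of them such that every given vector is a combination of these with coefficients in $[-2,2]$. Such a basis is called a *barycentric spanner*.

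**Algorithm 1: Tremble**

1. Let $X_0$ contain only the empty prefix.
2. For $i=1,\dots,n$:
   - Put $Y_i=X_{i-1}\times U$. Draw $z_1,\dots,z_M$ independently and uniformly from $U^{n-i}$.
   - For $y\in Y_i$ and $m\le M$, estimate $h(y,z_m)$ by averaging $\lceil2\xi^{-2}\ln(4nLM/\delta)\rceil$ queries.
   - Let $D$ be a best Frobenius approximation of rank at most $k$ to the matrix of estimates. Find a barycentric spanner of its rows $D_y$, of size $k'\le k$.
   - Cut the coefficient space $[-2,2]^{k'}$ into $\lceil4k/\beta\rceil^{k'}$ equal cubes. Let $X_i\subseteq Y_i$ index the spanner rows and one row from each occupied cube.
   - Write each row as its cube's representative plus a combination of spanner rows. This gives $D_y=\sum_{x\in X_i}C_i(y,x)D_x$ with $\sum_x|C_i(y,x)|\le1+\beta$.
3. For $x\in X_n$, let $\bar h(x)$ be the first estimate of $h(x)$ made in round $n$. Return a maximiser $\hat{\mathbf u}$ of $\bar h$ and the value $\hat v=\bar h(\hat{\mathbf u})$.
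4. Also return the tensor train $\tilde h(\mathbf u)=\sum_{x\in X_n}\mu_n(x)\bar h(x)$, where
$$\mu_0=1,\qquad \mu_i(x')=\sum_{x\in X_{i-1}}\mu_{i-1}(x)\,C_i\big((x,u_i),x'\big). \tag{2}$$

### 3.3 Why Tremble?

A rank-one tensor obeys a simple dichotomy. If its factors vary a lot in total, trembles make all its entries small. Otherwise its largest entry is comparable to its typical entry, so random play detects it.

This argument cannot be applied term by term at higher rank, because a bounded tensor may be a sum of enormous terms that cancel. For example, every additive value function $\sum_i a_i(u_i)$ is the limit as $\lambda\to0$ of the rank-two tensors $\lambda^{-1}\big(\prod_i(1+\lambda a_i(u_i))-1\big)$.

We instead split the terms into two groups, at a gap in how much their factors vary. The key step shows that cancellation *between* the groups is bounded independently of $n$. The dichotomy then holds for each group as a whole. The algorithm never has to find the groups or the factors.

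## 4 Analysis

Proofs are given in Appendix A. Define
$$N(k,\epsilon,\delta)=q^{C(k^2+(k/\rho)\ln(k/\rho))}\,(n/\epsilon)^{Ck}\,\epsilon^{-C\ln q/\rho}\,\ln^2(2/\delta),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2 (Recovery and global optimisation).** *Let $f:U^n\to[0,1]$ have rank at most $k$, and let $h=Tf$. Tremble uses at most $N=N(k,\epsilon,\delta)$ queries and operations. With probability at least $1-\delta$,*
$$\|\tilde h-h\|_\infty\le\epsilon,\qquad h(\hat{\mathbf u})\ge\max h-\epsilon,\qquad |\hat v-\max h|\le\epsilon .$$
*The same holds if the mean of each query is only within $1/N$ of the corresponding entry of $h$.*

We now turn to MMDPs. The learner has a simulator of $\mathcal M_\rho$ that samples a reward and a next state for any $(s,\mathbf u)$. A simulator of $\mathcal M$ provides one.

**Assumption 1.** $S$ is finite, and every $\hat R(s)$ and $\hat P(s,s')$ has rank at most $k$.

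These are the rank assumptions of Mahajan et al. (2021). Let $K$ bound the ranks of all backups $\hat R(s)+\gamma\sum_{s'}\hat P(s,s')V(s')$ with $V\in[0,H]^S$. By their subadditivity argument, $K=k(|S|+1)$ always works. If the tensors at each state share their $k$ rank-one terms, then $K=k$ works.

**Theorem 3 (Learning low-rank MMDPs).** *Under Assumption 1, each of the following can be achieved with probability at least $1-\delta$.*

*(a) With $2|S|^2\,N\big(k,\frac{\epsilon}{3|S|H^2},\frac{\delta}{2|S|^2}\big)$ samples and operations, one obtains a model whose action-values are within $\epsilon$ of those of $\mathcal M_\rho$, simultaneously for all policies, states and joint actions.*

*(b) Let $J=\lceil H\ln(4H^2/\epsilon)\rceil$. With $(J+1)|S|\,N\big(K,\frac{\epsilon}{6H^3},\frac{\delta}{(J+1)|S|}\big)$ samples and operations, one obtains a deterministic policy that is $\epsilon$-optimal in $\mathcal M_\rho$ at every state.*

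Part (a) replaces $q^{n/2}$ by $n^{O(k)}$ and has no coherence or spectral parameter. An optimal policy of the learnt model is $2\epsilon$-optimal, so the sample complexity of control depends only on $k$. The rank $K$ matters only for efficient planning (Appendix B).

Theorem 1 also applies to model-free learning, where the factors are functions of the state. Let $S$ be countable and fix a start distribution. Let $\mathcal F$ be a finite class of functions $F:S\times U^n\to[0,H]$ with every $F(s)$ of rank at most $k$. The critics are the functions $TF$.

**Assumption 2.** The class $T\mathcal F$ is closed under the Bellman optimality operator of $\mathcal M_\rho$.

**Assumption 3.** Data states are drawn from a distribution $\nu$. Under any policy in $\mathcal M_\rho$, stationary or not, the law of the state at any time is at most $\kappa\nu$.

Assumption 3 concerns states only. The usual coverage coefficient for state-action pairs would be exponential in $n$.

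**Theorem 4 (Low-rank critics).** *Under Assumptions 2 and 3, let the agents choose the actions in the data independently and uniformly. Put $A=A(2k,\epsilon/(8H^3))$. Run $J=\lceil H\ln(4H^2/\epsilon)\rceil$ rounds of least-squares fitted Q-iteration over $T\mathcal F$. Then*
$$O\big(\kappa^2A^4H^{12}\epsilon^{-4}\ln(2J|\mathcal F|/\delta)\big)$$
*fresh samples per round suffice for the final greedy policy to be $\epsilon$-optimal in $\mathcal M_\rho$ from the start distribution, with probability at least $1-\delta$.*

This is a statistical guarantee, which takes the regressions and maximisations as exact. It is polynomial in $n$ and does not involve $|S|$.

## 5 Hard Tensor Games

The lower bounds use one state, $\gamma=0$ and a reward tensor $f:U^n\to[0,1]$. The learner may query $f$ itself adaptively, which is at least as strong as querying $Tf$. With probability at least $2/3$, it must output $\hat{\mathbf u}$ with $Tf(\hat{\mathbf u})\ge\max Tf-\epsilon$.

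**Theorem 5 (Lower bounds).** *In the worst case, the following numbers of queries are necessary.*

*(a) Rank one and $\epsilon\le1/4$: at least $\frac23q^m-1$, where $m=\min\{n,\lfloor\frac1{2\rho}\ln\frac1{2\epsilon}\rfloor\}$. If $\rho=0$, this holds with $m=n$.*

*(b) Rank at most $k$, with $k\ge2$, $\epsilon\le4^{-k}/2$ and $n\ge n_0(k)$: at least $(n/k)^{k-1}$.*

*(c) Entrywise distance at most $n^{-(k-1)/4}$ from rank $k$, with $k,\epsilon,n$ as in (b): at least $e^{\sqrt n/2}/4$.*

*(d) Tensor-train and Tucker ranks at most two, $q=2$, $\epsilon\le1/4$ and $n$ large: $\exp(\Omega(\sqrt{n/\ln n}))$.*

*Parts (a), (c) and (d) hold even for noiseless queries.*

Fix $k\ge2$, $q$ and $\rho$, and take $\epsilon$ small and then $n$ large. By (a), (b) and Theorem 2, the query complexity is
$$n^{\Theta(k)}\,\epsilon^{-\Theta(\ln q/\rho)} .$$
By (c) and Theorem 2, a polynomial learner can tolerate an approximation error of $n^{-\Theta(k)}$ from insufficient rank, and no more. By (d), neither of the other two formats supports such a theorem.

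## 6 Related Work

The closest work is Mahajan et al. (2021), whose bound builds on the completion method of Jain & Oh (2014). Van der Vaart et al. (2021) study a related model empirically. The tensor bandit bounds of Zhou et al. (2020) also contain a term $q^{n/2}$. In a linear tensor bandit model, Shi et al. (2023) ask whether CP structure can remove the exponential dependence on the order. With exact evaluations, Bhargava et al. (2021) reconstruct constant-rank tensors from algebraic black-box access, and Krieg & Rudolf (2019) study uniform recovery of smooth rank-one functions. We know of no earlier guarantee for global optimisation from noisy entries that is polynomial in the order and covers arbitrary factors.

Trembles are due to Selten (1975). Krishnamurthy et al. (2020) use smoothed benchmarks for bandits, with costs governed by a density ratio that is exponential here.

Several ingredients of our proofs have precedents. Removing one summand at a time is classical in Turán-type inequalities (Nazarov, 1993) and is used for border complexity by Dutta et al. (2021). Haramaty et al. (2018) exploit the effect of noise on product functions. Sweeping through prefixes appears in cross approximation (Oseledets & Tyrtyshnikov, 2010) and, with barycentric spanners, in Liu & Moitra (2025). The grid step follows the coresets of Agarwal et al. (2004). The error propagation in Theorem 4 is standard (Munos & Szepesvári, 2008). Theorem 5(b) and (c) adapt hidden-direction constructions of Huang et al. (2021) and Du et al. (2020).

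## 7 Conclusions & Future Work

Bounded CP-rank makes the best trembling joint policy learnable with polynomially many samples in the number of agents. It is learnable in polynomial time when the backups also have bounded rank. Our constants are large and have not been optimised. The exact exponents remain open, as does the extension to partial observability.

## A Additional Proofs

### A.1 Proof of Theorem 1

For nonzero tensors $v,v'$ on the same modes, define
$$\sigma(v)=\min\Big\{1,\ \log_2\frac{\|v\|_\infty}{|\mathbb Ev|}\Big\},\qquad d(v,v')=\min_{c\in\mathbb R}\frac{\|v-cv'\|_\infty}{\|v\|_\infty},$$
with $\sigma(v)=1$ when $\mathbb Ev=0$. The number $\sigma(v)\in[0,1]$ measures how far $v$ is from constant.

**Lemma 1.**

*(a) For tensors on disjoint modes, $\sigma(v\otimes v')=\min\{1,\sigma(v)+\sigma(v')\}$.*

*(b) $|\sigma(v)-\sigma(v')|\le6\,d(v,v')$.*

*(c) If $d(v,v')\ge1/\Theta$, some linear map $\Pi$ has $\Pi v=v$, $\Pi v'=0$ and $\|\Pi\|_{\infty\to\infty}\le\Theta$.*

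*(d) On a single mode,*
$$\|Tv\|_\infty\le e^{-\rho\sigma(v)/2}\|v\|_\infty,\qquad \|Tv\|_\infty\le q^{\sigma(v)}\|Tv\|_2,\qquad d(Tv,Tv')\ge d(v,v')/3 .$$

*Proof.* (a) Means and maximum norms are multiplicative.

(b) Scale so that $\|v\|_\infty=1$, and let $y=cv'$ attain $d=d(v,v')$. If $y=0$, then $d=1$ and the claim is trivial. Otherwise $\|v-y/\|y\|_\infty\|_\infty\le2d$, so the absolute means of these two unit tensors differ by at most $2d$. For a unit tensor with absolute mean $m$ we have $\sigma=-\log_2\max\{1/2,m\}$, which is 3-Lipschitz in $m$.

(c) By Hahn–Banach there is a functional $\psi$ with $\psi(v)=1$, $\psi(v')=0$ and norm at most $\Theta/\|v\|_\infty$. Take $\Pi\phi=\psi(\phi)v$.

(d) The first bound follows from $|\mathbb Ev|\le2^{-\sigma(v)}\|v\|_\infty\le(1-\sigma(v)/2)\|v\|_\infty$. For the second, if $\sigma(v)<1$ then $\|Tv\|_2\ge|\mathbb Ev|=2^{-\sigma(v)}\|v\|_\infty$. If $\sigma(v)=1$, use $\|\cdot\|_\infty\le\sqrt q\|\cdot\|_2$. For the third, $T$ is a contraction in the maximum norm, and $T^{-1}y=(y-\rho\mathbb Ey)/(1-\rho)$ has norm at most 3. ∎

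Fix nonzero vectors $v_{r,i}$ for $r\in[k]$ and $i\in[n]$. For $I\subseteq[n]$ put
$$V_{r,I}=\bigotimes_{i\in I}v_{r,i},\qquad \sigma_r(I)=\sum_{i\in I}\sigma(v_{r,i}).$$
An *expansion on $I$ with $j$ terms* is an expression $g=\sum_{r\in\Omega}w_rV_{r,I}$ with $\Omega\subseteq[k]$, $|\Omega|=j$ and arbitrary real weights. For $G\subseteq[k]$, let $g_G$ be the sum of the terms indexed by $\Omega\cap G$.

Contracting the modes $B\subseteq I$ with a linear functional gives an expansion on $I\setminus B$. This operation commutes with $g\mapsto g_G$. If the functional vanishes on $V_{r,B}$, we may delete $r$ from $\Omega$.

**Lemma 2 (Damping).** *If $\sigma_r(I)\ge\theta$ for all $r\in\Omega$, then $\|Tg\|_\infty\le(12/\rho)^je^{-\rho\theta/8}\|g\|_\infty$.*

*Proof.* Induct on $|I|$, for all $j$ and all real $\theta$. The case $j=0$ is trivial. If $j\ge1$ and $\theta\le1$, the constant exceeds one and $T$ is a contraction. These cases include $I=\emptyset$.

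Otherwise let $B$ be the shortest initial segment of $I$ on which some $r\in\Omega$ has $\sigma_r(B)\ge1$. Then $\sigma_{r'}(B)\le2$ for all $r'\in\Omega$. Let $z$ maximise $|V_{r,B}|$. Fix $x\in U^B$ and put $a=TV_{r,B}(x)/V_{r,B}(z)$. By Lemma 1(d), $|a|\le e^{-\rho/2}$.

Contract $g$ with the two functionals
$$\phi\mapsto a\phi(z),\qquad \phi\mapsto T\phi(x)-a\phi(z),$$
and call the results $g_1$ and $g_2$. Then $Tg(x,\cdot)=Tg_1+Tg_2$, with $\|g_1\|_\infty\le e^{-\rho/2}\|g\|_\infty$ and $\|g_2\|_\infty\le2\|g\|_\infty$. The second functional vanishes on $V_{r,B}$, so $g_2$ has $j-1$ terms.

Apply the induction hypothesis to both, with $\theta-2$. This gives the claimed bound multiplied by
$$e^{\rho/4}\big(e^{-\rho/2}+\rho/6\big)\le(1-\rho/5)+\rho/5=1. \qquad ∎$$

Say that $G$ *separates* $g$ if both of the following hold:

- $\sigma_r(I)\le\Lambda$ for all $r\in\Omega\cap G$;
- $\sigma_{r'}(I)-\sigma_r(I)\ge2j$ for all $r\in\Omega\cap G$ and $r'\in\Omega\setminus G$.

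**Lemma 3 (Bounded cancellation).** *If $G$ separates $g$, then $\|g_{G^c}\|_\infty\le(48\Lambda+61)^j\|g\|_\infty$.*

*Proof.* Induct on $j$. The claim is trivial if $\Omega\cap G$ or $\Omega\setminus G$ is empty. Otherwise let $B$ be the shortest initial segment of $I$ on which some pair $r\in\Omega\cap G$, $r'\in\Omega\setminus G$ has $\sigma_{r'}(B)-\sigma_r(B)\ge1$. By minimality, this difference is at most 2 for every such pair. Hence $G$ separates any expansion on $I\setminus B$ that uses $j-1$ of the terms.

We next find modes on which terms $r$ and $r'$ are far from proportional. Split $B$ into singletons, and repeatedly merge two pieces if both have $\sigma_r+\sigma_{r'}\le1/2$. Every final piece has $\sigma_r\le1$ and $\sigma_{r'}\le1$, and all but at most one have $\sigma_r+\sigma_{r'}>1/2$. Since $\sigma_r(B)+\sigma_{r'}(B)\le2\Lambda+2$, there are at most $4\Lambda+5$ pieces.

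Some piece $E$ therefore has $\sigma_{r'}(E)-\sigma_r(E)\ge1/(4\Lambda+5)$. By Lemma 1(a), $\sigma(V_{r,E})=\sigma_r(E)$, and likewise for $r'$. By Lemma 1(b), $d(V_{r,E},V_{r',E})\ge1/\Theta$ with $\Theta=24\Lambda+30$.

Let $\Pi$ be the map from Lemma 1(c), acting on the modes $E$. Evaluation at $x\in U^B$ is the sum of the functionals
$$\phi\mapsto\Pi\phi(x),\qquad \phi\mapsto\phi(x)-\Pi\phi(x).$$
Their norms are at most $\Theta$ and $\Theta+1$. They vanish on $V_{r',B}$ and $V_{r,B}$ respectively, so both contractions of $g$ have $j-1$ terms. The induction hypothesis finishes the proof, since $2\Theta+1=48\Lambda+61$. ∎

**Lemma 4 (Visibility).** *If $G$ separates $g$, then $\|Tg_G\|_\infty\le q^{\Lambda+1}(37n\sqrt q)^j\|Tg\|_2$.*

*Proof.* Here functionals act on one mode of $Tg$, and their norms are dual to $\|\cdot\|_2$. Contracting with a functional of norm $b$ yields $Tg'$ for an expansion $g'$ with $\|Tg'\|_2\le b\|Tg\|_2$.

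We first prove a bound that needs no separation. If $a_i\ge1$ and $a_i\ge q^{\sigma(v_{r,i})}$ for all $r\in\Omega$, then
$$\|Tg\|_\infty\le(1+2|I|\sqrt q)^j\Big(\prod_{i\in I}a_i\Big)\|Tg\|_2. \tag{3}$$
Induct on $|I|$; the cases $I=\emptyset$ and $j=0$ are trivial. Pick $i\in I$, $r\in\Omega$ and $x\in U$, and put $y=Tv_{r,i}$. By Lemma 1(d), the functional $\lambda(\phi)=y(x)\mathbb E[y\phi]/\|y\|_2^2$ has norm at most $\min\{a_i,\sqrt q\}$. The functional $\phi\mapsto\phi(x)-\lambda(\phi)$ has norm at most $2\sqrt q$ and vanishes on $y$. With $b=1+2(|I|-1)\sqrt q$, the induction closes because
$$a_ib^j+2\sqrt q\,b^{j-1}\le a_i(b+2\sqrt q)^j .$$

We now prove the lemma by induction on $j$, the case $j=0$ being trivial.

*Case 1: $|\sigma(v_{r,i})-\sigma(v_{r',i})|>1/n$ for some $i\in I$ and $r,r'\in\Omega$.* Lemma 1(b) and (d) give $d(Tv_{r,i},Tv_{r',i})\ge1/(18n)$. By Lemma 1(c), evaluation at any $x\in U$ is a sum of two functionals, one vanishing on $Tv_{r',i}$ and the other on $Tv_{r,i}$. Their norms are at most $18n\sqrt q$ and $19n\sqrt q$. Both contractions have $j-1$ terms. They are still separated by $G$, because removing one mode lowers each gap by at most one. The induction hypothesis gives the claim.

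*Case 2: there are no such $i,r,r'$.* The numbers $\sigma_r(I)$ then differ by at most one, so separation forces $\Omega\cap G=\emptyset$ or $\Omega\subseteq G$. In the first case $g_G=0$. In the second, $g_G=g$ and $\sum_{i\in I}\max_{r\in\Omega}\sigma(v_{r,i})\le\Lambda+1$, so (3) gives the claim. ∎

**Lemma 5 (Splitting).** *Let $I_i=\{i+1,\dots,n\}$. There are sets $G_0\subseteq\dots\subseteq G_n\subseteq[k]$ such that every expansion $g$ on $I_i$ satisfies*
$$\|Tg_{G_i}\|_\infty\le A(k,\eta)\|Tg\|_2,\qquad \|Tg_{G_i^c}\|_\infty\le\eta\|g\|_\infty .$$

*Proof.* Put $m_i(G)=\max(\{t\}\cup\{\sigma_r(I_i):r\in G\})$ and $G_{-1}=\emptyset$. To build $G_i$, start from $G=G_{i-1}$. While some $r\notin G$ has $\sigma_r(I_i)<m_i(G)+2k$, add it to $G$.

Each addition raises $m_i(G)$ by at most $2k$, and increasing $i$ cannot raise it. There are at most $k$ additions in total, so $m_i(G_i)\le t+2k^2=\Lambda$. Thus $G_i$ separates every expansion on $I_i$, and $\sigma_r(I_i)\ge t$ for $r\notin G_i$.

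Lemma 4 gives the first bound. Lemma 2 applied to $g_{G_i^c}$, followed by Lemma 3, gives the second with the constant
$$\big(12(48\Lambda+61)/\rho\big)^ke^{-\rho t/8}.$$
We have $48\Lambda+61\le157k^2(1+t)$ and $1+t\le(16k/\rho)e^{\rho t/(16k)}$. Since $12\cdot157\cdot16\le32^3$, the constant is at most $(32k/\rho)^{3k}e^{-\rho t/16}$, which equals $\eta$ by (1). ∎

Theorem 1 follows from the case $i=0$ and the identity $f=f_{G_0}+f_{G_0^c}$. ∎

### A.2 Proof of Theorem 2

*Sampling and cost.* Always $|Y_i|\le L$. Condition on the earlier rounds and apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, both of the following hold in every round.

- For all $y,y'\in Y_i$, the average of $h(y,z_m)h(y',z_m)$ over $m$ is within $\tau^2/12$ of its expectation.
- Every estimate is within $\xi/2$ of its mean.

Assume this event. Every estimate is then within $\xi$ of the true entry, even if query means are perturbed by $\xi/2$. The total cost is $\ln^2(2/\delta)$ times a fixed polynomial in $n$, $L$, $A$ and $1/\epsilon$. By (1) this is at most $N$ when $C$ is large, and also $1/N\le\xi/2$.

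*One round.* The matrix $(h(y,z_m))$ has rank at most $k$. By the choice of $D$, its Frobenius distance from $D$ is at most $2\xi\sqrt{LM}$. Define the residual
$$e_y=h(y,\cdot)-\sum_{x\in X_i}C_i(y,x)h(x,\cdot).$$
Its coefficients have total absolute value at most 3, and the same combination of rows of $D$ is zero. Its root mean square over the sampled suffixes is therefore at most $6\xi\sqrt L=\tau/2$. Passing from sample averages to expectations,
$$\|e_y\|_2^2\le\tau^2/4+9\tau^2/12=\tau^2. \tag{4}$$

*All rounds.* Fix any $\mathbf u$ and define $\mu_i$ by (2). Then $\|\mu_i\|_1\le(1+\beta)^n\le1+\epsilon/4\le2$. For a tensor $\phi$ on $U^n$, put
$$\ell_i(\phi)=\sum_{x\in X_i}\mu_i(x)\,\phi(x,u_{i+1},\dots,u_n).$$
Take the sets $G_i$ of Lemma 5 for a rank-$k$ expansion of $f$. Since $\ell_0(h)=h(\mathbf u)$,
$$h(\mathbf u)-\ell_n(h)=\sum_{i=1}^n(\ell_{i-1}-\ell_i)(Tf_{G_i})+\sum_{i=1}^n(\ell_{i-1}-\ell_i)(Tf_{G_i^c}). \tag{5}$$

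For the first sum, let $g$ be the contraction of the first $i$ modes of $f$ with
$$\phi\mapsto\sum_x\mu_{i-1}(x)T\phi(x,u_i)-\sum_{x'}\mu_i(x')T\phi(x').$$
Then $Tg=\sum_x\mu_{i-1}(x)e_{(x,u_i)}$, so $\|Tg\|_2\le2\tau$ by (4). The $i$th summand equals $Tg_{G_i}(u_{i+1},\dots,u_n)$. By Lemma 5 its absolute value is at most $2A\tau$.

For the second sum, contract the first $i$ modes of $f$ with $\phi\mapsto T\phi(y)$, for any $y\in U^i$. The result is bounded by one, so Lemma 5 gives $\|Tf_{G_i^c}\|_\infty\le\eta$. The nested sets $G_i^c$ take at most $k$ nonempty values, each on an interval of indices. On each interval the sum telescopes to a quantity of absolute value at most $4\eta$.

Hence (5) gives
$$|h(\mathbf u)-\ell_n(h)|\le2nA\tau+4k\eta=\epsilon/4 .$$
Also $|\ell_n(h)-\tilde h(\mathbf u)|\le2\xi$, which proves the entrywise bound. Finally, since $0\le h\le1$,
$$h(\mathbf u)\le(1+\epsilon/4)\max_{X_n}h+\epsilon/4\le h(\hat{\mathbf u})+2\xi+\epsilon/2 .$$
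This holds for every $\mathbf u$. As $|\hat v-h(\hat{\mathbf u})|\le\xi$ and $3\xi\le\epsilon/2$, the other two claims follow. ∎

### A.3 Proof of Theorem 3

(a) A sampled reward is a query to $T\hat R(s)$. The indicator that the next state is $s'$ is a query to $T\hat P(s,s')$. Run Tremble on each of these at most $2|S|^2$ tensors with accuracy $\epsilon'=\epsilon/(3|S|H^2)$.

Define the model by clipping the estimates to $[0,1]$ and normalising each transition vector. Each such vector then has $\ell_1$ error at most $2|S|\epsilon'$. For any policy, the true and estimated Bellman operators differ by at most $\epsilon'+2|S|H\epsilon'\le\epsilon/H$ on functions with values in $[0,H]$. Both are $\gamma$-contractions, so the action-values differ by at most $\epsilon$.

(b) Put $\epsilon'=\epsilon/(6H^3)$ and $V_0=0$. Given $V_j\in[0,H]^S$, the tensor
$$f=\Big(\hat R(s)+\gamma\sum_{s'}\hat P(s,s')V_j(s')\Big)\Big/H$$
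has rank at most $K$ and entries in $[0,1]$. One simulator call gives a query to $Tf$. Run Tremble with accuracy $\epsilon'$ at every state, and set $V_{j+1}(s)=H\hat v$.

If all runs succeed, contraction gives $\|V_J-V^*\|_\infty\le\gamma^JH+H^2\epsilon'$. One more sweep returns actions $\pi(s)$ that are $H\epsilon'$-greedy for $V_J$. Hence $V^*(s)-Q^*(s,\pi(s))\le2\|V_J-V^*\|_\infty+H\epsilon'$. Summing these discounted losses along a trajectory,
$$V^*-V^\pi\le2\gamma^JH^2+3H^3\epsilon'\le\epsilon. \qquad ∎$$

### A.4 Proof of Theorem 4

Let $\mathcal B$ be the optimality operator of $\mathcal M_\rho$, and let $Q_0,Q_1,\dots\in T\mathcal F$ be the iterates. Put $\zeta=\epsilon/(8H^2A\sqrt\kappa)$ and $\Delta_j=Q_{j+1}-\mathcal BQ_j$.

The regression function in round $j$ is $\mathcal BQ_j\in T\mathcal F$, and squared losses lie in $[0,H^2]$. With $2H^4\zeta^{-4}\ln(2J|\mathcal F|/\delta)$ samples per round, Hoeffding's inequality puts every empirical risk within $\zeta^2/2$ of its mean, with probability at least $1-\delta$. On this event $\mathbb E_{s\sim\nu}\|\Delta_j(s)\|_2^2\le\zeta^2$ for all $j<J$.

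Each $\Delta_j(s)$ equals $Tf$ for some $f$ of rank at most $2k$ with $\|f\|_\infty\le H$. Call the state distributions in Assumption 3 *reachable*. For reachable $\mu$, Theorem 1 and Cauchy–Schwarz give
$$\mathbb E_{s\sim\mu}\|\Delta_j(s)\|_\infty\le\frac{\epsilon}{8H^2}+A\sqrt\kappa\,\zeta=\frac{\epsilon}{4H^2}.$$

Let $E_j$ be the supremum of $\mathbb E_{s\sim\mu}\|Q_j(s)-Q^*(s)\|_\infty$ over reachable $\mu$. We have
$$\|\mathcal BQ_j(s)-Q^*(s)\|_\infty\le\gamma\max_{\mathbf u}\mathbb E_{s'|s,\mathbf u}\|Q_j(s')-Q^*(s')\|_\infty .$$
Playing the maximising action from a reachable distribution leads to another reachable distribution. Hence $E_{j+1}\le\epsilon/(4H^2)+\gamma E_j$, and so $E_J\le\epsilon/(4H)+\gamma^JH\le\epsilon/(2H)$.

The greedy policy satisfies $V^*(s)-Q^*(s,\pi(s))\le2\|Q_J(s)-Q^*(s)\|_\infty$. Its total discounted loss is therefore at most $2HE_J\le\epsilon$. ∎

### A.5 Proof of Theorem 5

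Each part uses a family $f_z$ with $z$ uniform, and a learner making at most $N$ queries.

The noiseless parts share one argument. Suppose that, for each fixed $\mathbf u$, the value $f_z(\mathbf u)$ differs from a given constant with probability at most $p$. Suppose also that each fixed output is $\epsilon$-optimal with probability at most $p'$. Couple the learner with its run on the constant tensor, which is independent of $z$. This shows that
$$2/3\le Np+p'. \tag{6}$$

(a) For $z\in U^m$, let $f_z$ be the indicator that $(u_1,\dots,u_m)=z$. Then $\max Tf_z\ge(1-\rho)^m\ge e^{-2\rho m}\ge2\epsilon$. Each wrong intended coordinate multiplies the value by $\frac{\rho/q}{1-\rho+\rho/q}\le\frac13$. An $\epsilon$-optimal output must therefore start with $z$. Apply (6) with $p=p'=q^{-m}$.

(b) Let $j=k-1$. Let $\chi:U\to\mathbb R$ equal $1$ on one action, $-1$ on another and $0$ elsewhere. For $z\in\{\pm1\}^n$ put
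$$Y_z(\mathbf u)=\frac1n\sum_iz_i\chi(u_i),\qquad g_z=\Big(\frac{e^{Y_z}-1}{2}\Big)^j,\qquad f_z=\frac12+\frac{g_z}4 .$$
The tensor $f_z$ is a combination of the $k$ rank-one tensors $1,e^{Y_z},\dots,e^{jY_z}$. Also $|g_z|\le|Y_z|^j\le1$. For fixed $\mathbf u$, the moment bound for Rademacher sums gives
$$\mathbb E_z\,g_z(\mathbf u)^2\le(2j-1)!!\,n^{-j}\le(j/n)^j. \tag{7}$$
By Jensen's inequality, the same bound holds for $Tg_z(\mathbf u)$.

Intend an action with $\chi(u_i)=z_i$ for all $i$. At the executed action, $Y_z$ has mean $1-\rho\ge1/2$ and variance at most $1/n$. The map $y\mapsto((e^y-1)/2)^j$ is $2j$-Lipschitz on $[-1,1]$. So for large $n$,
$$\max Tg_z\ge0.32^j-2j/\sqrt n\ge4^{-j}.$$
An $\epsilon$-optimal output must then have $Tg_z\ge4^{-j}/2$. By (7) and Markov's inequality, a fixed output has $Tg_z\ge4^{-j}/4$ with probability at most $1/6$ when $n$ is large.

Let the rewards be Bernoulli. We have $\mathrm{KL}\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\frac g4)\big)\le g^2/6$ for $|g|\le1$. By the chain rule and (7), the divergence of the run on the constant $1/2$ from the run on $f_z$ is at most $N(j/n)^j/6$ on average over $z$.

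On average over $z$, the output is $\epsilon$-optimal for $f_z$ with probability at most $1/6$ in the first run and at least $2/3$ in the second. Pinsker's and Jensen's inequalities give $\frac14\le N(j/n)^j/12$. Hence $N\ge(n/k)^{k-1}$.

(c) Modify the family in (b) by setting $g_z$ to zero wherever $|Y_z|\le n^{-1/4}$. This changes $g_z$ by at most $n^{-j/4}$. For large $n$, an $\epsilon$-optimal output still has $Tg_z\ge4^{-j}/4$ for the original $g_z$. So (6) applies with $p'=1/6$ and, by Hoeffding's inequality, $p=2e^{-\sqrt n/2}$.

(d) Take the largest integer $w$ with $w4^w/2\le n$. Form $b=4^w/2$ consecutive blocks of $w$ agents, and ignore any remaining agents. For $z\in U^n$, let $f_z(\mathbf u)$ be the indicator that $\mathbf u$ agrees with $z$ somewhere in every block.

This tensor is a product over blocks, and each block's factor is one minus a rank-one tensor. Its tensor-train rank is therefore at most two. Its Tucker ranks, which are the ranks of its single-mode unfoldings, are at most $q=2$.

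When $z$ is intended, each coordinate is wrong with probability $\rho/2\le1/4$. Thus $Tf_z(z)\ge1-b4^{-w}=1/2$. For fixed $\mathbf u$,
$$\mathbb E_zf_z(\mathbf u)=\mathbb E_zTf_z(\mathbf u)=(1-2^{-w})^b\le\exp(-2^{w-1})=:p .$$
An $\epsilon$-optimal output has value at least $1/4$, so (6) applies with $p'=4p$. Since $2^w=\Omega(\sqrt{n/\ln n})$, the claim follows. ∎

## B Discussion

### B.1 Other action noise

Suppose agent $i$'s executed action is drawn from an unknown stochastic matrix $W_i$ whose entries are all at least $\rho$. The formula for $T^{-1}$ shows that $T^{-1}W_i$ is also stochastic. Hence $(\bigotimes_iW_i)f=Tf'$, where $f'=(\bigotimes_iT^{-1}W_i)f$ has rank at most $k$ and entries in $[0,1]$. Theorems 2 and 3 therefore cover this noise too, even if it varies with the agent and the state.

### B.2 Learning from one trajectory

Mahajan et al. (2021) assume ergodicity in place of a simulator. Under that assumption, a simulator call at $s$ can be replaced by playing uniformly until $s$ is reached. This multiplies the expected number of steps in Theorem 3 by at most one plus the largest expected hitting time.

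### B.3 Why planning depends on the rank of the backups

Given a graph with edge set $E$, assign a binary agent to each vertex. From the start state, choose a uniform edge $e$ and move to the absorbing state $(e,\text{cut})$ or $(e,\text{uncut})$, according to the actions at its endpoints. Pay reward one in the cut states only.

Every reward and transition tensor has rank at most two. Yet the value of an intended action in $\mathcal M_\rho$ is an affine function of its cut size, with slope $\gamma H(1-\rho)^2/|E|$. Theorem 3(b) with $k$ in place of $K$ would thus solve Max-Cut in randomised polynomial time.
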